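# Asking Without the Right Words: Learning Action Models with Hidden Predicates Through Query Answering

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the cost of learning a STRIPS model of a black-box agent when the user's vocabulary omits predicates on which the agent depends. Suppose the agent has $m$ actions, $n$ visible predicates, and any number of hidden predicates, with at most $k$ hidden literals in each precondition. Our main contribution is an algorithm that invents predicates and reaches an exactly equivalent STRIPS model. For every fixed $k$, it runs in polynomial time and uses $O(nm+m^{k+1})$ counterexamples and plan outcome queries. It permits arbitrary add and delete effects, and it extends to relational models with bounds independent of the number of objects. We prove unconditionally that the term $m^{k+1}$ is optimal, up to logarithmic factors, for learners that propose polynomial-size STRIPS models. When $k$ is unbounded, every learner that proposes STRIPS models needs time $2^{\Omega(\sqrt m)}$. Adding counterfactual questions to the interface restores polynomial time for all $k$.

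## 1 Introduction

A person who wants to know what an unfamiliar AI system can do will seldom know every concept that governs its behavior. Verma, Marpally, and Srivastava (2021) proposed assessing such a system by interrogation. An assessment module gives the agent a start state and a plan, and observes how far the plan runs and where it ends. They showed how to derive a STRIPS model from these *plan outcome queries*, and they asked what an AI system must minimally provide in order to be assessed. Their guarantee assumes that the user's vocabulary already expresses the agent's model.

This paper removes that assumption. Consider a user who describes a delivery robot by the locations of the robot and its packages. The robot also requires a charged battery and a latched door before it drives, and the user has thought of neither. The same command then succeeds or fails in states that look identical. No model over the user's vocabulary is correct, so the module has to invent predicates.

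Two things make this difficult. A failure does not reveal which hidden precondition was false, or which earlier action made it false. Moreover, the module cannot experiment freely, because a plan stops at its first inapplicable action.

We show that the cost is governed by the agent's *width* $k$, the largest number of hidden literals in one precondition. All instances of a fixed STRIPS domain have bounded width, even if every predicate is hidden. Our algorithm (Sec. 3) maintains an ordinary STRIPS model and repairs it whenever it receives a plan whose outcome the model mispredicts. Each invented predicate has a direct reading: "after any of these actions, $a$ is blocked until one of those actions is performed."

We then compare query interfaces (Sec. 4). The table gives the total number of queries and counterexamples needed for exact learning, for $n=O(m)$ and polynomial-size conjectures. These bounds use no complexity assumptions.

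| Interface | Width | Cost |
|---|---|---|
| Plan outcome queries alone | $1$ | $2^{\Omega(m)}$ |
| With counterexamples | fixed $k\ge1$ | $\tilde\Theta(m^{k+1})$ |
| With counterexamples | up to $m$ | $2^{\Omega(m/\log m)}$ |
| With counterexamples and counterfactual queries | any $k\ge1$ | $O(k^2m^2)$ |

The main text gives proof sketches. Appendix A contains the complete proofs.

## 2 Related Work

Most guarantees for action-model learning take the predicates as given. This holds when states are fully observed (Walsh and Littman 2008; Juba, Le, and Stern 2021) and when they are partially observed (Amir and Chang 2008). Verma, Marpally, and Srivastava (2022) allow a vocabulary coarser than the simulator's states. Their realizability guarantee still requires a deterministic high-level model over that vocabulary.

Other work invents predicates. LOCM (Cresswell, McCluskey, and West 2013) does so heuristically, and Bonet and Geffner (2020) apply SAT solving to an explicit state graph. The closest guarantees are those for SIFT and SYNTH+ (Gösgens, Jansen, and Geffner 2025, 2026). These methods can learn from successful traces, whereas ours also uses failures. However, they assume *well-formed* domains, in which no action adds a true atom or deletes a false one, and they consider exponentially many candidate features in the worst case. Our relational encoding uses their notion of action patterns.

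Núñez-Molina, Gómez, and Geffner (2025) study STRIPS without well-formedness. They use the fact that an atom's value is set by the last action affecting it, as we do. Their learner is a transformer trained by gradient descent, with no convergence guarantee. To our knowledge, ours is the first polynomial-time guarantee for learning STRIPS models with never-observed predicates and unrestricted add and delete effects.

Standard learning algorithms do not give this result. The hidden preconditions of one action form an automaton with at most $2^k$ states. But $L^*$ (Angluin 1987) needs to run that automaton on arbitrary words, and plan outcome queries reach only executable ones. The automaton of the whole agent can be exponentially large. A $k$-term DNF is learnable in polynomial time for fixed $k$ (Valiant 1984), even with DNF hypotheses (Blum and Singh 1990). The natural DNF for the failure of $k$ hidden literals, however, has one term for each literal and each way of falsifying it, or up to $k(m+1)$ terms.

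Several of our tools have classical origins:

- Our one-way updates resemble online algorithms for decision lists and nested differences (Helmbold, Sloan, and Warmuth 1990).
- Our unconditional lower bounds use approximate fingerprints (Angluin 1990; see also Hellerstein et al. 2012). That method concerns equivalence queries alone. We add an agent for which plan outcome queries are equally uninformative.
- Theorem 5 adapts the signature argument of Angluin and Kharitonov (1995).
- Theorem 6 builds on the monotone DNF algorithm of Angluin (1988).

## 3 The Interrogation Task with Hidden Predicates

The module knows a set $P$ of $n$ *visible* predicates and a set $A$ of $m$ action names. We treat propositional models first and relational models in Sec. 3.3.

The agent's model also has an unknown set of *hidden* predicates, with fixed but unknown start values. Each action has a precondition, which is a set of literals, and an effect, which is a consistent set of literals. Both may involve visible and hidden predicates. The *width* of the model is the largest number of hidden literals in a precondition.

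**Form of queries.** A plan outcome query is a pair $\langle s,\pi\rangle$, where $s\subseteq P$ is the visible start state and $\pi\in A^*$. Its response is the length of the longest executable prefix of $\pi$, together with the visible state after that prefix.

A *conjecture* is a model of the same kind over $P$ and $A$. We call its hidden predicates *invented*. They need not correspond to the agent's.

**Definition 1.** Two models are *equivalent* if they give the same response to every plan outcome query. A conjecture is *accepted* if it is equivalent to the agent's model. Otherwise the module receives a *counterexample*: a query on which the two differ, with the agent's response.

**Definition 2.** A *step* is a plan outcome query or a conjecture. A possibly randomized interrogator has *cost* $q$ on a class of agents if, for every agent in the class and every valid way of choosing counterexamples, it has a conjecture accepted within $q$ steps with probability at least $1/2$.

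**Preconditions as functions of history.** Let $\Sigma$ be an alphabet of size $L\ge2$, partitioned into *channels*. A *history* $\sigma$ consists of one word for each channel. Only the relational case needs more than one channel.

**Definition 3.** A *condition* is a map $f:\Sigma\to\{-,+,\emptyset\}$ that equals $\emptyset$ outside one channel. Its values are called *modes*. A history *violates* $f$ if the word of that channel contains a symbol whose mode is not $\emptyset$, and the last such symbol has mode $-$. A set of conditions *accepts* a history if none of them is violated, and *rejects* it otherwise.

For propositional models, take $\Sigma=A\cup\{\triangleright\}$, and let the history of a plan $\pi$ be $\triangleright\pi$. A hidden literal defines a condition $f$. The mode $f(b)$ records whether action $b$ makes the literal false, makes it true, or leaves it alone, and $f(\triangleright)$ records its start value. The literal is false after $\pi$ exactly when $\triangleright\pi$ violates $f$.

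Conversely, any condition $f$ defines an invented predicate. It is added by the actions of mode $+$, deleted by those of mode $-$, and initially false exactly when $f(\triangleright)=-$.

### 3.1 Solving the Interrogation Task

Algorithm 1 builds its conjecture $H$ from three components:

- a mode $\nu_p(a)$ for the effect of each action $a$ on each visible predicate $p$;
- a set $C_a$ of visible preconditions for each action;
- a *refinement tree* for each action, whose conditions become that action's invented preconditions (Sec. 3.2).

To *advance* a mode is to move it one place along the sequence $-,\,+,\,\emptyset$.

> **Algorithm 1: Interrogation with Hidden Predicates**
>
> 1. Set every $\nu_p(a)$ to $-$, every $C_a$ to all $2n$ visible literals, and every tree to depth $0$.
> 2. Submit $H$. If it is accepted, return it. Otherwise let $\langle s,\pi\rangle$ be the counterexample.
> 3. Let $j$ be the smaller of the numbers of steps of $\pi$ executed by $H$ and by the agent. Query $\langle s,\pi[1{:}j]\rangle$ to obtain the visible state $s'$.
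> 4. If $H$ mispredicts some $p$ in $s'$, advance $\nu_p(b)$ for the last action $b$ of $\pi[1{:}j]$ with $\nu_p(b)\ne\emptyset$. Go to 2.
> 5. Let $a=\pi[j+1]$. If a literal of $C_a$ is false in $s'$, remove it. Go to 2.
> 6. Otherwise apply Algorithm 2 to the tree of $a$ with history $\triangleright\pi[1{:}j]$. Go to 2.

### 3.2 Inventing Predicates

Fix an action, and let $F$ be the unknown set of conditions defined by its hidden preconditions.

**Example 1.** Suppose *drive* requires the hidden predicates *charged* and *latched*. If the last action affecting either was *unlatch*, then *drive* fails. If it was *charge*, one precondition is settled, and only the other remains to be learned.

The refinement tree applies this reduction without knowing which actions settle which preconditions. It guesses that an action settles at least one, and it withdraws the guess if the remaining problem proves too large.

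A tree of depth $d$ has a node for each word $u\in\Sigma^*$ of length at most $d$. Each node has a map $\mu_u:\Sigma\to\{-,+,\emptyset\}$. Initially $\mu_u$ is identically $-$ at internal nodes and identically $\emptyset$ at leaves.

The root is *active*, and a child $ux$ is active if $u$ is active and $\mu_u(x)=+$. The tree's conditions are the restrictions of $\mu_u$ to each channel, for all active internal nodes $u$.

> **Algorithm 2: Refinement** (on a history $\sigma$ that the tree misclassifies)
>
> 1. If the tree wrongly rejects $\sigma$, choose an active node $u$ with a violated condition. Let $x$ be the last symbol in that channel's word with $\mu_u(x)\neq\emptyset$. Change $\mu_u(x)$ from $-$ to $+$ and return.
> 2. Otherwise start with $u$ at the root. While $\sigma$ contains a symbol with $\mu_u\ne\emptyset$, choose a channel whose word contains one, let $x$ be the last one in that word, and move to $ux$.
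> 3. If the walk stops at a node $vx$, change $\mu_v(x)$ from $+$ to $\emptyset$.
> 4. If it stops at the root, replace the tree by a fresh tree of depth $d+1$.

In line 2 the tree accepts $\sigma$. Each chosen symbol therefore has mode $+$, and the walk stays on active nodes. It stops at a leaf at the latest.

**Theorem 1.** *Let $|F|\le k$. On any sequence of histories, Algorithm 2 is called at most $8L^k$ times. The tree never has more than $2L^{k-1}$ conditions per channel. The algorithm does not need to know $k$.*

*Proof sketch.* Consider the nodes at which every guess along the path is correct. At these nodes, every discarded mode is wrong for all the conditions not yet settled. This prevents the depth from exceeding $k$. Other nodes may draw false conclusions, but each of their modes still changes at most twice. ∎

### 3.3 Correctness of the Algorithm

**Theorem 2.** *For every agent of width $k$, Algorithm 1 returns an equivalent STRIPS model after at most*
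$$4nm+8m(m+1)^k$$
*counterexamples and as many plan outcome queries. Its conjectures have width at most $2(m+1)^{k-1}$. Its running time is polynomial in $n$, $(m+1)^{k+1}$, and the length of the longest counterexample.*

*Proof sketch.* Lines 4 and 5 discard only wrong choices, and each makes at most $2nm$ changes. Line 6 receives only histories that the tree misclassifies, so Theorem 1 applies. ∎

The algorithm only replays prefixes of counterexamples, so it never has to construct an artificial start state. If $n=0$, it needs only action sequences labeled with their first failing step, if any.

**Obtaining counterexamples.** If the module monitors a deployed agent, Theorem 2 bounds the number of plans it will ever mispredict. Alternatively, following Angluin (1988), it can test its $i$-th conjecture on $\lceil(i\ln2+\ln(1/\delta))/\varepsilon\rceil$ queries drawn from any distribution of interest. A conjecture with error above $\varepsilon$ survives with probability at most $\delta2^{-i}$. The output then has error at most $\varepsilon$ with probability at least $1-\delta$, and no equivalence oracle is needed.

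**Relational models.** Now let there be $m$ action schemas with at most $r$ parameters each, and $n$ visible predicate symbols. Parameters are bound to distinct objects. Atoms in schemas contain no constants or repeated variables. Each query may have its own finite set of objects.

At the start of a query, each tuple of at most $r$ distinct objects carries a visible *label* from a finite set $\Lambda$. The start value of a hidden atom $p(\bar o)$ is an unknown function of $p$ and the label of $\bar o$. For example, $|\Lambda|=1$ gives each hidden predicate a default value. Labels may also record object types, or the visible atoms that initially hold among $\bar o$.

**Theorem 3.** *Every relational agent of width $k$ can be learned exactly, with relational STRIPS conjectures, from at most*
$$4nm\,r!+8m\big(3\,r!\,(|\Lambda|+m\,r!)\big)^k$$
*counterexamples and as many plan outcome queries. The output is equivalent to the agent on all finite sets of objects. For fixed $r$ and $k$, the running time is polynomial.*

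*Proof sketch.* Use one channel for each tuple of a schema's parameters. Conditions on that channel correspond to predicates applied to that tuple. ∎

## 4 Evaluation of Query Interfaces

**Limits of plan outcome queries.** Algorithm 1 makes little use of its freedom to choose queries. The next theorem shows that no strategy does substantially better, even with arbitrary visible start states, arbitrarily long plans, and unlimited computation.

**Theorem 4.** *The following bounds hold for agents with $m$ actions, $O(m)$ visible predicates, and only positive preconditions. In (a)–(c), conjectures have width at most $K$, where $2\le K\le2^{\sqrt m}$.*

*(a) For fixed $k\ge1$, agents of width $k$ require cost $\Omega\big(m^{k+1}/(\log m\,\log K)^k\big)$. Agents with only $k$ hidden predicates in total require cost $\Omega\big(m^{k}/(\log m\,\log K)^k\big)$.*

*(b) For fixed $k\ge2$ and $0<\varepsilon<1$, if $K\le m^{(k-1)(1-\varepsilon)}$, then agents of width $k$ require cost $2^{\Omega(m^\varepsilon)}$.*

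*(c) Agents with at most $m$ hidden predicates require cost $2^{\Omega(m/\log K)}$. Hence every interrogator for them needs time $2^{\Omega(\sqrt m)}$, whatever the width of its conjectures.*

*(d) Without counterexamples, finding an equivalent model with probability $1/2$ requires $2^{\Omega(m)}$ plan outcome queries, even if only one predicate is hidden.*

*Proof sketch.* The hard agent lets a plan perform a set of actions and then attempt one test. A counter forces the set to be either small or large. Small sets almost always fail and large sets almost always pass, so queries reveal little. Yet every narrow conjecture passes some small set or fails some large one, so it almost always has an equally uninformative counterexample. ∎

By (a) and (b), the exponents $k+1$ and $k-1$ in Theorem 2 are both optimal. Part (b) concerns the conjectures made along the way. Once one is accepted, a smallest equivalent model can be found by exhaustive search without further queries.

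**Random tests and arbitrary predictors.** Theorem 4 concerns STRIPS conjectures and worst-case counterexamples. Under cryptographic assumptions, the exponent of the running time must grow with $k$ even without these requirements.

We use Theorem 3.1 of Daniely and Vardi (2021). Their Assumption 2.1 asserts the existence of local pseudorandom generators with any polynomial stretch. Under it, for every $q(D)\to\infty$, no polynomial-time algorithm PAC learns $q(D)$-term DNF on $D$ variables, whatever efficiently evaluable hypotheses it uses.

**Theorem 5.** *Suppose that this assumption holds. Suppose also that some signature scheme with deterministic signing is existentially unforgeable under chosen-message attack by polynomial-size circuits. Consider learners that have plan outcome queries and samples from an unknown distribution on queries with plans of length at most $m$. There is no function $\psi$ for which such a learner, for every agent, outputs with probability $2/3$ a predictor of responses with error at most $\varepsilon$, with learning and prediction time $\psi(k)\cdot\mathrm{poly}(m+n,1/\varepsilon)$.*

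*Proof sketch.* The hidden preconditions compute a DNF, and the agent permits its test only on signed inputs. ∎

**Counterfactual queries.** Both lower bounds exploit the agent's refusal to continue a failed plan. A *counterfactual query* $\langle\pi,s,a\rangle$ asks: "Suppose the effects of $\pi$ had been applied regardless of preconditions, and the visible predicates were then set to $s$. Could you execute $a$?" The answer is one bit, and it names no hidden predicate.

**Theorem 6.** *With counterfactual queries, every propositional agent of width $k$ can be learned exactly in time polynomial in $n$, $m$, $k$, and the length of the longest counterexample. The learner uses at most $4nm+(k+1)m$ counterexamples, as many plan outcome queries, and $O(k^2m^2)$ counterfactual queries. Its conjectures have width at most $\max(k,1)$.*

*Proof sketch.* A history known to succeed serves as a prefix that makes all hidden preconditions true. From each unexplained failure, we extract a valid condition that accounts for every violation of one more hidden literal. ∎

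## 5 Conclusion

We showed that a STRIPS agent of bounded width can be learned exactly in polynomial time, however much of its vocabulary the user lacks. The query cost is tight up to logarithmic factors when $n=O(m)$, and each additional hidden precondition per action multiplies it by about $m$. The results also bear on what an agent should provide for assessment. Executing plans does not suffice at unbounded width, even with counterexamples, while answering counterfactual questions as well does suffice.

Our guarantees assume deterministic, unconditional effects, and hidden start values that are fixed or determined by visible labels. Noisy responses, conditional effects, and the logarithmic gap in Theorem 4(a) are left for future work.

## References

Amir, E.; and Chang, A. 2008. Learning partially observable deterministic action models. *JAIR* 33.

Angluin, D. 1987. Learning regular sets from queries and counterexamples. *Information and Computation* 75.

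Angluin, D. 1988. Queries and concept learning. *Machine Learning* 2.

Angluin, D. 1990. Negative results for equivalence queries. *Machine Learning* 5.

Angluin, D.; and Kharitonov, M. 1995. When won't membership queries help? *JCSS* 50.

Blum, A.; and Singh, M. 1990. Learning functions of $k$ terms. In *COLT*.

Bonet, B.; and Geffner, H. 2020. Learning first-order symbolic representations for planning from the structure of the state space. In *ECAI*.

Cresswell, S.; McCluskey, T. L.; and West, M. 2013. Acquiring planning domain models using LOCM. *Knowledge Engineering Review* 28.

Daniely, A.; and Vardi, G. 2021. From local pseudorandom generators to hardness of learning. In *COLT*. arXiv:2101.08303.

Gösgens, J.; Jansen, N.; and Geffner, H. 2025. Learning lifted STRIPS models from action traces alone: A simple, general, and scalable solution. In *ICAPS*. arXiv:2411.14995.

Gösgens, J.; Jansen, N.; and Geffner, H. 2026. Learning lifted action models from traces with minimal information about actions and states. arXiv:2605.18627.

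Hellerstein, L.; Kletenik, D.; Sellie, L.; and Servedio, R. 2012. Tight bounds on proper equivalence query learning of DNF. In *COLT*.

Helmbold, D.; Sloan, R.; and Warmuth, M. 1990. Learning nested differences of intersection-closed concept classes. *Machine Learning* 5.

Juba, B.; Le, H. S.; and Stern, R. 2021. Safe learning of lifted action models. In *KR*.

Núñez-Molina, C.; Gómez, V.; and Geffner, H. 2025. From next token prediction to (STRIPS) world models. arXiv:2509.13389.

Valiant, L. 1984. A theory of the learnable. *CACM* 27.

Verma, P.; Marpally, S. R.; and Srivastava, S. 2021. Asking the right questions: Learning interpretable action models through query answering. In *AAAI*. arXiv:1912.12613.

Verma, P.; Marpally, S. R.; and Srivastava, S. 2022. Discovering user-interpretable capabilities of black-box planning agents. In *KR*.

Walsh, T.; and Littman, M. 2008. Efficient learning of action schemas and web-service descriptions. In *AAAI*.

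## A Proofs

### A.1 The Learning Algorithm

For a node $u$ of the refinement tree, define
$$R(u)=\{f\in F: f(x)\ne+\text{ for every letter }x\text{ of }u\}.$$
These sets can only shrink along a path. Call $u$ *good* if they shrink strictly at every edge from the root to $u$. The root is good, and ancestors of good nodes are good. Goodness depends only on $F$.

**Lemma 1.** *Suppose the tree has depth $d\ge|F|$. Then line 4 of Algorithm 2 never applies. At all times, for every good node $u$, every $f\in R(u)$, and every $x\in\Sigma$:*

*(i) if $\mu_u(x)=+$, then $f(x)\ne-$;*

*(ii) if $\mu_u(x)=\emptyset$, then $f(x)=\emptyset$.*

*Proof.* In a fresh tree, internal nodes have only the mode $-$. A good leaf $u$ has $|R(u)|\le|F|-d\le0$. Thus (i) and (ii) hold initially.

Suppose line 1 changes $\mu_u(x)$ to $+$ at a good node $u$, and let $f\in R(u)$. All symbols after the last occurrence of $x$ in its word have $\mu_u=\emptyset$, and so have $f=\emptyset$ by (ii). If $f(x)=-$, then $\sigma$ violates $f$. But $F$ accepts $\sigma$ in this case, so (i) is preserved.

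Now suppose line 2 runs, and fix $f^*\in F$ violated by $\sigma$. We claim that if the walk reaches a good node $u$ with $f^*\in R(u)$, then it continues to a child $ux$ with $f^*\in R(ux)$.

First, $\sigma$ contains a symbol $y$ with $f^*(y)=-$. By (ii), $\mu_u(y)\neq\emptyset$, so the walk continues. Let $x$ be the symbol it chooses. By (ii), all later symbols in that word have $f^*=\emptyset$. If $f^*(x)=+$, then this word belongs to the channel of $f^*$, and $f^*$ is not violated. Hence $f^*(x)\ne+$, which proves the claim.

The root is good and has $R=F$. The walk therefore leaves the root and stops at some node $vx$. If $v$ is not good, changing $\mu_v$ cannot affect (i) or (ii).

If $v$ is good, applying the claim along the path gives $f^*\in R(vx)$. Since the walk stops at $vx$, the claim shows that $vx$ is not good. Hence $R(vx)=R(v)$, so no $f\in R(v)$ has $f(x)=+$. Since $\mu_v(x)=+$ before the change, (i) shows that none has $f(x)=-$. Changing $\mu_v(x)$ to $\emptyset$ therefore preserves (ii). ∎

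**Proof of Theorem 1.** By Lemma 1, the depth never exceeds $|F|\le k$. The internal nodes of a tree of depth $d$ hold $L+\dots+L^d\le2(L^d-1)$ modes. Every call either advances one of them or replaces the tree, and each mode advances at most twice. So at most $4L^d$ calls occur at depth $d$. Summing over $d\le k$ gives at most $8L^k$. The number of internal nodes is at most $\sum_{i<k}L^i\le2L^{k-1}$. ∎

**Proof of Theorem 2.** We maintain two invariants, both of which hold initially:

- the true effect of $b$ on $p$ is not a mode that $\nu_p(b)$ has already left;
- $C_a$ contains every visible precondition of $a$.

In particular, if $\nu_p(b)=\emptyset$, then $b$ does not affect $p$.

Both models execute $\pi[1{:}j]$. Suppose they disagree on $p$ afterwards. Some action of this prefix has $\nu_p\ne\emptyset$, since otherwise neither model changes $p$. Let $b$ be the last one. Neither model changes $p$ after $b$, so $\nu_p(b)$ is not the true effect. Line 4 is therefore well defined and preserves the invariants. It makes at most $2nm$ changes.

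Suppose instead that the models agree on $s'$. Since their responses to $\langle s,\pi\rangle$ differ, the action $a=\pi[j+1]$ exists and exactly one model executes it. If a literal of $C_a$ is false in $s'$, that model is the agent's. The literal is then not a true precondition, so line 5 preserves the invariants. It also makes at most $2nm$ changes.

In the remaining case, the visible preconditions of $a$ hold in both models. The tree of $a$ and the hidden preconditions of $a$ must then disagree on $\triangleright\pi[1{:}j]$. By Theorem 1 with $L=m+1$, this happens at most $8(m+1)^k$ times for each action.

Adding these counts gives the stated bound, and the algorithm stops only with an accepted conjecture. Theorem 1 bounds the width. Each round takes time polynomial in the size of the data structures and the length of the counterexample. ∎

**Proof of Theorem 3.** Fix a schema $a$. Create one channel for each ordered tuple $t$ of distinct parameters of $a$, including the empty tuple. Its symbols are:

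- $(t,\lambda)$ for each $\lambda\in\Lambda$;
- $(t,b,t')$ for each schema $b$ and each tuple $t'$ of distinct parameters of $b$ with $|t'|=|t|$.

There are at most $\sum_{i\le r}r!/i!\le3\,r!$ channels, so $2\le L\le3\,r!\,(|\Lambda|+m\,r!)$.

Consider a ground instance of $a$ attempted after some plan prefix, and let $\bar o$ be the tuple of objects bound to $t$. The word of channel $t$ starts with $(t,\lambda)$, where $\lambda$ is the label of $\bar o$. It continues, in order, with one symbol $(t,b,t')$ for each earlier ground action whose arguments include all of $\bar o$. Here $b$ is that action's schema, and $t'$ is the tuple of its parameters bound to $\bar o$. This tuple is unique because bindings are injective.

Such an action affects $p(\bar o)$ exactly as the schema $b$ affects $p(t')$. No other action affects $p(\bar o)$. Hence each hidden precondition of $a$ on an atom $p(t)$ defines a condition on channel $t$, and this condition is the same for all ground instances.

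Conversely, given a condition $f$ on channel $t$, invent a predicate $g$ of arity $|t|$, and add $g(t)$ to the precondition of $a$. Give $g(t')$ the mode $f(t,b,t')$ in the effect of $b$. Let $g$ start false exactly on tuples whose label $\lambda$ has $f(t,\lambda)=-$. Distinct tuples $t'$ give distinct ground atoms, so these effects never conflict. The new precondition is false exactly when the history violates $f$.

For visible predicates, keep a mode $\nu_p(b,t')$ for each instantiated atom $p(t')$, and let $C_a$ range over instantiated literals. Each schema has at most $n\,r!$ instantiated visible atoms. When $p(\bar o)$ is mispredicted, advance $\nu_p(b,t')$ for the last action that affects $p(\bar o)$ in $H$. The proof of Theorem 2 now applies, with $n\,r!$ in place of $n$ and the new value of $L$. ∎

### A.2 The Lower Bounds

Let $N$ be the largest even integer with $3N+3\le m$. Fix $B\in\{1,N\}$ and integers $0\le\alpha<\beta\le N$. Call $X\subseteq[N]$ *small* if $|X|\le\alpha$, and *large* if $|X|\ge\beta$.

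For each $b\in[B]$, the agent has a *secret* $T_b=(T_{b,1},\dots,T_{b,k})$, a tuple of subsets of $[N]$. We say that $X$ *passes* $b$ if it meets every $T_{b,j}$, and *fails* $b$ otherwise.

The hidden predicates are $h_{b,j}$ for $b\in[B]$ and $j\in[k]$. All are initially true. The visible predicates are ready, live, open, tick, ok, sealed, $\text{fresh}_1,\dots,\text{fresh}_N$, and $c_0,\dots,c_N$. The actions are as follows, for $i\in[N]$ and $b\in[B]$.

| Action | Precondition | Effect |
|---|---|---|
| start | ready | live, open, ok, $c_0$ and all $\text{fresh}_i$ become true; all other predicates, visible or hidden, become false |
| $x_i$ | open, $\text{fresh}_i$ | ¬open, $\neg\text{fresh}_i$, tick, and every $h_{b,j}$ with $i\in T_{b,j}$ |
| $\text{inc}_i$ | tick, $c_{i-1}$ | ¬tick, $\neg c_{i-1}$, $c_i$, open; ok if $i\le\alpha$ or $i\ge\beta$, and ¬ok otherwise |
| seal | open, ok | sealed, $c_0$, and all $\neg\text{fresh}_i$ |
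| pad | sealed | tick |
| $\text{test}_b$ | sealed, live, $h_{b,1},\dots,h_{b,k}$ | ¬live |

We bring the number of actions up to $m$ with actions that have no preconditions or effects, and we ignore those below.

A *probe* is a pair $(b,X)$ with $X$ small or large. Its *outcome* is whether $X$ passes $b$.

**Lemma 2.** *The response to a plan outcome query depends on the secrets only through the outcome of at most one probe. That probe is determined by the query.*

*Proof.* Effects on visible predicates do not depend on the secrets, and only tests have hidden preconditions. All hidden predicates stay true until start is executed. This happens at most once, because start deletes ready and nothing adds it. So the visible run is independent of the secrets until, after start, some $\text{test}_b$ is attempted with its visible preconditions true.

Start resets the whole state. From then until the first seal, only the actions $x_i$ and $\text{inc}_i$ can be executed. They alternate, the $x_i$ are distinct, and the increments occur in the order $\text{inc}_1,\text{inc}_2,\dots$. Since seal requires open and ok, the set $X$ of indices of these $x_i$ is small or large. No $x_i$ is executable after seal.

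Thus $\text{test}_b$ succeeds exactly when $X$ passes $b$. If it fails, the run ends. If it succeeds, live stays false, and any later test fails regardless of the secrets. ∎

For a small or large set $X=\{i_1<\dots<i_e\}$, define
$$\pi_X=\text{start},\ x_{i_1},\text{inc}_1,\dots,x_{i_e},\text{inc}_e,\ \ \text{seal},\ \text{pad},\text{inc}_1,\dots,\text{pad},\text{inc}_N .$$
We always run it from the visible state $\{\text{ready}\}$. The agent executes it fully and ends in the visible state $\{\text{live},\text{open},\text{ok},\text{sealed},c_N\}$, whatever $X$ and the secrets are. The suffix that begins with seal prevents a conjecture from using the counter to tell small sets from large ones.

**Lemma 3.** *Suppose $\alpha\ge1$ and $K\le(N/\beta)^\alpha$. Let $H$ be a conjecture of width at most $K$ that responds correctly to every $\pi_X$. For each $b$, either $H$ does not execute $\mathrm{test}_b$ after $\pi_X$ for some large $X$, or it does for some small $X$.*

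*Proof.* Suppose $H$ executes $\text{test}_b$ after $\pi_X$ for all large $X$. We examine each literal $g$ in its precondition.

If $g$ is visible, it has the same value after every $\pi_X$. The same holds if seal, pad or an increment affects $g$ in $H$, because the common suffix contains all these actions. In both cases that value is true, as $X=[N]$ shows.

Otherwise $g$ is invented, and within $\pi_X$ only start and the $x_i$ can affect it. Regard its value just after start as the effect of an action $x_0$ that occurs in every $\pi_X$. If none of $x_0,\dots,x_N$ makes $g$ false, then $g$ is true after every $\pi_X$.

In the remaining case, let $i^*$ be the largest index such that $x_{i^*}$ makes $g$ false, and put
$$S_g=\{i>i^*:x_i\text{ makes }g\text{ true}\}.$$
If $X$ meets $S_g$, then $g$ is true after $\pi_X$. If the set $X=[N]\setminus S_g$ were large, then $g$ would be false after $\pi_X$, contrary to our supposition. Hence $|[N]\setminus S_g|<\beta$.

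Draw $\alpha$ elements of $[N]$ independently and uniformly. They all miss a given $S_g$ with probability less than $(\beta/N)^\alpha\le1/K$. There are at most $K$ sets $S_g$, so some small $X$ meets them all. For this $X$, the conjecture executes $\text{test}_b$ after $\pi_X$. ∎

Call a probe $(b,X)$ *typical* if $X$ is small and fails $b$, or is large and passes $b$.

**Lemma 4.** *Suppose $\alpha\ge1$ and $K\le(N/\beta)^\alpha$. Draw the secrets $T_b$ independently from a distribution under which each fixed probe is atypical with probability at most $\delta>0$. Then every interrogator for this family with conjectures of width at most $K$ has cost at least $\frac B2\lfloor\frac1{8\delta}\rfloor$.*

*Proof.* We describe how to answer each step. Call $b$ *exposed* once an atypical probe $(b,X)$ has been made.

To answer a plan outcome query, make the probe of Lemma 2, if there is one. If a conjecture $H$ responds incorrectly to some $\pi_X$, return the first such plan in a fixed order. This does not depend on the secrets.

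For any other conjecture, go through the unexposed indices $b$ in order. For each, probe $(b,X)$, where $X$ is the first set that Lemma 3 provides for $H$ and $b$. If the probe is typical, then $\pi_X$ followed by $\text{test}_b$ is a counterexample, and we return it. Otherwise $b$ becomes exposed, and we continue. If all indices are exposed, answer in any valid way.

Each step makes at most one typical probe, and no conjecture is accepted before all indices are exposed.

Let $Q=\lfloor1/(8\delta)\rfloor$. Call $b$ *cheap* if one of the first $Q$ probes on $b$ exposes it. Fix the interrogator's coins and all secrets except $T_b$. Until $b$ is exposed, the interaction coincides with the one in which every probe on $b$ is declared typical. That interaction does not depend on $T_b$, so it fixes a list of at most $Q$ first probes on $b$. The index $b$ is cheap only if one of these is atypical. Hence it is cheap with probability at most $Q\delta\le1/8$.

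By Markov's inequality, the probability that at least $B/2$ indices are cheap is at most $1/4$. An interrogator of cost $q$ succeeds within $q$ steps with probability at least $1/2$. So in some run it succeeds within $q$ steps while more than $B/2$ indices are not cheap. Each of these received at least $Q$ typical probes before it was exposed. Therefore $q\ge BQ/2$. ∎

**Proof of Theorem 4.** We take $m$ sufficiently large throughout.

For (a) and (c), set $\beta=N/2$ and $\alpha=\lceil\log_2K\rceil$. Then $1\le\alpha<\beta$ and $K\le(N/\beta)^\alpha$. Put each $i$ in each $T_{b,j}$ independently with probability $\rho$. A small set passes with probability at most $(\rho\alpha)^k$. A large set fails with probability at most $ke^{-\rho N/2}$.

*(a)* Take $\rho=2k\ln N/N$. Then $ke^{-\rho N/2}=kN^{-k}\le(\rho\alpha)^k$, so Lemma 4 applies with $\delta=(\rho\alpha)^k=o(1)$. The cost is $\Omega\big(BN^k/(\alpha\ln N)^k\big)$. The choices $B=N$ and $B=1$ give the two claims.

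*(b)* Take $B=1$, $\alpha=k-1$, and $\beta=\lfloor N/m^{1-\varepsilon}\rfloor=\Theta(m^\varepsilon)$. Then $K\le(N/\beta)^\alpha$. Put each $i$ in exactly one of $T_{1,1},\dots,T_{1,k}$, independently and uniformly. A small set never passes, since $k-1$ elements cannot meet $k$ disjoint sets. A large set fails with probability at most $\delta=ke^{-\beta/k}$. Lemma 4 gives cost $2^{\Omega(m^\varepsilon)}$.

*(c)* Take $B=1$, $k=N$, and $\rho=1/(2\alpha)$. The two probabilities above are at most $2^{-N}$ and $Ne^{-N/(4\alpha)}$. Since $\alpha\le\sqrt m+1$, Lemma 4 gives cost $2^{\Omega(m/\log K)}$. An interrogator that runs for at most $2^{\sqrt m}$ time steps writes only conjectures of width at most $2^{\sqrt m}$. Its cost, and hence its time, is then $2^{\Omega(\sqrt m)}$.

*(d)* Take $B=k=1$, $\alpha=0$, and $\beta=N/2$. Let $T_{1,1}=[N]\setminus Y$ for a uniformly random set $Y$ of size $N/2$. The only atypical probe is $(1,Y)$, and different sets $Y$ give inequivalent agents.

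Fix the coins of a learner that makes $q$ queries, and consider the run in which all probes are declared typical. By Lemma 2, it probes at most $q$ sets. Its output is correct for at most one $Y$. The learner therefore succeeds with probability at most $(q+1)/\binom N{N/2}$, which forces $q=2^{\Omega(m)}$. ∎

**Proof of Theorem 5.** Suppose such a learner exists. We may take $\psi$ nondecreasing. Choose $q(D)\to\infty$ so slowly that $\psi(q(D))\le D$ for large $D$. We show how to PAC learn a $q(D)$-term DNF $\varphi$ in polynomial time.

Generate signature keys with security parameter $D+\lceil1/\varepsilon\rceil$. Let $V$ be a circuit of fan-in two that verifies a signature on a message $z\in\{0,1\}^D$, with its wires in topological order.

Define an agent with a visible predicate for each wire, visible stage markers, and ready. It has one hidden predicate $h_j$, initially true, for each term of $\varphi$. Its actions are as follows.

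- Start requires ready. It sets the first stage marker and makes every other predicate false.
- Each input wire has two actions, one for each value. Each gate has an action for each combination of input values, which requires those values and writes the correct output. All these actions require their wire's stage marker and replace it by the next one.
- The action that assigns a value to $z_i$ also adds each $h_j$ whose term is falsified by that value.
- Test requires the final stage marker, a true output wire, and all $h_j$. It has no effects.

This agent has polynomial size and width at most $q(D)$. Before start, its behavior is independent of $\varphi$. Start is executed at most once, and afterwards at most one message $z$ is written. The response depends on $\varphi$ only if test is attempted after a valid signature on $z$ has been verified. Test then succeeds exactly when $\varphi(z)=0$.

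Given a random example $(z,\varphi(z))$, sign $z$. Give the learner the plan from $\{\text{ready}\}$ that starts, writes $z$ and its signature, evaluates $V$, and tests. Answer the learner's plan outcome queries from the examples drawn so far.

This simulation fails only if a query contains a valid signature on a message not yet signed. That event has negligible probability. Otherwise, fixing the best sequence of examples would give a polynomial-size forger.

Composing the learner's predictor with the map from $z$ to its plan gives an efficiently evaluable hypothesis for $\varphi$. It has error at most $\varepsilon$ with probability at least $2/3-o(1)$. Repetition and validation on fresh examples give any desired confidence. This contradicts the theorem of Daniely and Vardi. ∎

### A.3 Counterfactual Queries

**Proof of Theorem 6.** We use Algorithm 1 and replace the tree of each action $a$. Let $F$ be the set of conditions defined by the hidden preconditions of $a$, and let $L=m+1$.

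Begin with the single condition that is identically $-$, which rejects every history. The first time line 6 is reached for $a$, we obtain a history $\sigma^+$ that $F$ accepts. We also obtain a state $s^+$ that satisfies the visible preconditions of $a$. We then discard the initial condition.

For $w\in\Sigma^*$, let $E(w)$ be the statement that $F$ accepts $\sigma^+w$. Every $f\in F$ has $f(\triangleright)\ne\emptyset$, so only the part of $\sigma^+w$ from its last $\triangleright$ onward matters. One counterfactual query with state $s^+$ therefore decides $E(w)$.

Let $F_w$ be the set of $f\in F$ that have mode $\emptyset$ on every symbol of $w$. If $E(w)$ holds, then for every word $\tau$:

> $(*)$ $E(\tau w)$ is false if and only if $\tau$ violates some $f\in F_w$.

Indeed, conditions outside $F_w$ are decided by $w$ and are not violated. A condition in $F_w$ that $\tau$ leaves alone is decided by $\sigma^+$ and is not violated either.

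*Extracting a condition.* Suppose our current conditions accept a history $\sigma$ that $F$ rejects. Keep only the last occurrence of each symbol in $\sigma$. This changes no violations and leaves at most $L$ symbols. Now $E$ holds for the empty word and fails for $\sigma$. With at most $L$ queries, find a suffix $xw$ of $\sigma$, with $x\in\Sigma$, such that $E(w)$ holds and $E(xw)$ fails.

Make repeated passes over the symbols $y$ not in $w$. Whenever $E(yw)$ holds and $E(xyw)$ fails, replace $w$ by $yw$. This preserves both properties of $w$. Stop after a pass that changes nothing, and add the condition
$$g(y)=\begin{cases}\emptyset&\text{if }y\text{ occurs in }w,\\ +&\text{if }y\text{ does not occur in }w\text{ and }E(yw)\text{ holds},\\ -&\text{otherwise.}\end{cases}$$

*The condition is valid.* Suppose a history violates $g$. Its last symbol $y$ outside $w$ has $g(y)=-$. By $(*)$, some $f\in F_w$ has $f(y)=-$. All later symbols occur in $w$, so the history violates $f$. Thus $g$ never causes a wrong rejection.

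*The condition makes progress.* Since $E(xw)$ fails, $(*)$ gives $f^*\in F_w$ with $f^*(x)=-$. All symbols after $x$ in $\sigma$ occur in $w$, so $\sigma$ violates $f^*$.

If $g(y)=+$, the stopping rule shows that $E(xyw)$ holds. By $(*)$, the word $xy$ does not violate $f^*$, so $f^*(y)=+$.

Now take any history that violates $f^*$, and let $y$ be its last symbol with $f^*(y)\ne\emptyset$. Then $y$ does not occur in $w$, so $g(y)\ne\emptyset$. Neither $y$ nor any later symbol has $f^*=+$, so none has $g=+$. The history therefore violates $g$.

Consequently, no history that is wrongly accepted later can violate $f^*$. Each extraction thus uses a different member of $F$, and there are at most $k$ extractions.

*Counting queries.* By $(*)$, whether a symbol $y$ qualifies during a pass depends only on $F_w$. This set is nonempty and only shrinks, so it changes at most $k-1$ times. A pass during which it does not change is either the last pass or is followed by a pass that adds nothing. There are therefore at most $k+1$ passes, each using at most $2L$ queries.

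Each extraction uses $O(km)$ counterfactual queries, for a total of $O(k^2m^2)$. Line 6 is reached at most $k+1$ times for each action. Lines 4 and 5 account for at most $4nm$ further counterexamples, as in Theorem 2. Every step takes polynomial time, and no action ever has more than $\max(k,1)$ invented preconditions. ∎
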